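# On Dimension-Free Reduction of the Optimal Sampling Problem in Event-Based LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off between control performance and sampling rate in continuous-time linear-quadratic-Gaussian (LQG) control, with Mirkin's controller structure and a fixed price per sample. The optimal sampling scheme is described by a free boundary problem with one space dimension per plant state. We show that, for near-optimal sampling, this dimension can be bounded independently of the plant. For every plant, stable or unstable, a clock and $O(\varepsilon^{-2}\log(1/\varepsilon))$ weighted integrals of the innovation suffice to come within a factor $1+\varepsilon$ of the optimal cost. The weights are given explicitly. The bound is tight up to the logarithm, since some plants require $\Omega(\varepsilon^{-2})$ such integrals. We also obtain a deterministic design method that, in exact arithmetic and for fixed $\varepsilon$, is polynomial in the plant order. For integrator systems with positive definite weight and noise intensity, a closed-form rule that monitors $k$ directions and a clock is within a factor $1+1/(2k)$ of optimal.

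## I. INTRODUCTION

Event-based control saves communication by sampling when the measurements call for it. For a scalar integrator it reduces the variance by a factor of three compared with periodic sampling at the same rate [1], and this observation has motivated a large literature [2]. Optimal designs are, however, still largely confined to plants of low order.

For the LQG problem with output feedback, the controller structure of [3], [4] reduces the choice of sampling times to a problem about a linear reset system. Building on [5], Thelander Andrén, Bernhardsson, Cervin and Soltesz [6] expressed this as a free boundary problem in $\mathbb R^n$ and solved it numerically for $n=2$. The cost of their method is exponential in $n$, and they identified higher-order systems as the main obstacle to its use in design. They also showed that the performance ratio between periodic and event-based sampling for $n$ identical integrators is only $1+2/n$. This suggests that many comparable noise directions together behave like a clock, and need not be monitored individually.

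Our contribution is to prove that this holds for every plant. A trigger that monitors
$$k=O\big(\varepsilon^{-2}\log(1/\varepsilon)\big)$$
linear functionals of the innovation is within a factor $1+\varepsilon$ of the best sampling scheme for this controller structure. The constant does not depend on the order, the poles, the noise, the weights or the price of a sample. The trigger solves a free boundary problem in time and $k$ space dimensions, without convection. We also prove a lower bound of order $\varepsilon^{-2}$, give a deterministic design method, and treat integrators in closed form.

Earlier guarantees in high dimension are of a different kind. Quadratic triggers achieve a constant factor for a class of discrete-time plants [7]. For general stopping problems, nested simulation gives additive accuracy on a finite discrete horizon with bounded costs [8], and polynomial complexity at a fixed discount factor [9]. These randomized methods simulate the full model at each decision and do not produce a low-order trigger.

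Our construction uses principal components, as does classical model reduction [10], which has also been applied to option pricing [11]. Error bounds of that type require the discarded part of the system to be small. Here it may carry almost all of the cost, and only its fluctuations are small. A related separation of large and small eigenvalues is used for a single Gaussian quadratic form in [12]. Our problem involves a growing family of forms, evaluated at a stopping time, with no prior bound on their size or on the horizon.

## II. PROBLEM FORMULATION

### A. The Reset System

With the controller structure of [3], [4], the LQG cost equals the continuous-time optimum $\gamma_0$ plus the mean output power of a reset system [6, Sec. II]. We write that system as
$$dx=Ax\,dt+B\,dw,\qquad \eta=Cx,\qquad x(t_i)=0. \tag{1}$$
Here $x\in\mathbb R^n$, and $w$ is a standard Brownian motion in $\mathbb R^m$, obtained by normalizing the Kalman filter innovation. The matrices $Q=C^\intercal C$ and $R=BB^\intercal$ may be singular, and $A$ is arbitrary.

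A sampling scheme is an increasing sequence of stopping times $t_i$ of $w$, with $t_0=0$. Let
$$J_\eta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|\eta_t|^2dt,\qquad f=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_i1_{t_i\le T}.$$
For a price $\rho>0$, the optimal cost is
$$J^*=\inf\,(J_\eta+\rho f).$$
Since $\gamma_0\ge0$, a scheme within a factor $1+\varepsilon$ of $J^*$ has the same guarantee for the total cost.

### B. A Single Sampling Interval

From now on, let (1) run without resets, starting at zero unless a subscript on $\mathbb E$ gives another initial state. Put
$$Y_t=\int_0^t|\eta_s|^2ds,\qquad \mu(t)=\mathbb EY_t,\qquad r(\tau)=\frac{\rho+\mathbb EY_\tau}{\mathbb E\tau}.$$
We exclude the trivial case $\mu\equiv0$. Then $\mu$ is convex, strictly increasing and unbounded.

We have
$$J^*=\inf_\tau r(\tau), \tag{2}$$
where $\tau$ ranges over bounded stopping times with $\mathbb E\tau>0$. Indeed, repeating $\tau$ after each sample costs $r(\tau)$ by the renewal reward theorem. Conversely, truncate any scheme at time $T$. Conditionally on the past, each interval $\tau$ satisfies $\rho+\mathbb EY_\tau\ge(\inf r)\mathbb E\tau$. Summing over intervals and letting $T\to\infty$ gives the other inequality.

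We write $J^*(T)$ for the infimum in (2) over $\tau\le T$. We will often use that, for $J\geq0$ and $0\le\gamma<1$,
$$\mathbb E[J\tau-Y_\tau]\ge(1-\gamma)\rho\quad\Longrightarrow\quad r(\tau)\le \frac{J}{1-\gamma}. \tag{3}$$

### C. Schemes with $k$ Channels

A scheme has *$k$ channels* if each sampling interval is a stopping time of a signal
$$y_t=\int_0^t\Phi(s)\,dw_s\in\mathbb R^k, \tag{4}$$
where $\Phi$ is deterministic and locally square integrable. Both $t$ and $y$ restart at each sample. The decision may use the whole path of $y$. The class therefore contains every trigger based on a linear filter of order $k$ that is driven by the innovation and reset at each sample.

## III. A DIMENSION-FREE REDUCTION

### A. The Choice of Channels

Define $h$ by $\mu(h)=\rho$, and let $\bar J=2\rho/h$ be the cost of sampling with period $h$. The first lemma shows that $\bar J$ has the right order of magnitude, and that very long intervals are unnecessary.

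**Lemma 1.** *For every $H>0$ we have $J^*(H)\le J^*+2\rho/H$. Moreover, $J^*\le\bar J\le6000J^*$.*

*Proof.* See the appendix. ∎

Define the positive semidefinite operator $G_T$ on $L^2([0,\infty);\mathbb R^m)$ by
$$\langle\varphi,G_T\varphi\rangle=\int_0^T\Big|\int_0^tCe^{A(t-s)}B\varphi(s)\,ds\Big|^2dt.$$
It has trace $\mu(T)$, and $Y_T$ is a sum of independent squared standard Gaussians weighted by its eigenvalues. Hence
$$\Lambda(s,T):=\log\det(I+sG_T)=-2\log\mathbb Ee^{-sY_T/2}. \tag{5}$$

Fix an accuracy parameter $\delta\in(0,1/10]$ and put
$$\kappa=\frac{\delta^2}{16\log(1/\delta)},\qquad H=\frac{\rho}{\delta\bar J},\qquad D(T)=\Lambda\Big(\frac1{\kappa\bar JT},\,T\Big).$$
The function $D$ is continuous, and $D(T)\le\mu(T)/(\kappa\bar JT)\to0$ as $T\to0$. The channels are chosen as follows.

1. If $D(H)\le4/\kappa$, set $L=H$. Otherwise choose $L<H$ with $D(L)=4/\kappa$.
2. Let $\mathcal T=\{L,L/2,L/4,\dots\}$, ending with the first element that is at most $\rho/\bar J$.
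3. For each $T\in\mathcal T$, keep the eigenfunctions of $G_T$ with eigenvalue larger than $\kappa\bar JT$.
4. Let $\varphi_1,\dots,\varphi_k$ be an orthonormal basis for the span of all kept functions, and let $\Phi$ have rows $\varphi_i^\intercal$.

The same determinant controls both the number of channels and the loss from the deadline $L$.

**Lemma 2.** *The construction satisfies*
$$k\le\frac{28}{\kappa},\qquad J^*(L)\le\frac{J^*+2\delta\bar J}{1-\delta}.$$

*Proof.* See the appendix. ∎

### B. The Reduced Free Boundary Problem

Let $\xi=y_L$, which is standard Gaussian in $\mathbb R^k$. With $(M_t)_{ij}=\langle\varphi_i,G_t\varphi_j\rangle$, put
$$\bar Y_t=\mathbb E[Y_t\mid\xi]=\mu(t)+\xi^\intercal M_t\xi-\operatorname{Tr}M_t,\qquad \bar r(\tau)=\frac{\rho+\mathbb E\bar Y_\tau}{\mathbb E\tau}.$$

**Lemma 3.** *Every random time $\tau\le L$ with $\mathbb E\tau>0$ satisfies*
$$|r(\tau)-\bar r(\tau)|\le5\delta\,\bar r(\tau)+6\delta\bar J.$$

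*Proof.* See the appendix. ∎

The process $\bar Y$ depends on future noise, but its mean at a stopping time has a causal expression. Let $\Sigma_t=\int_0^t\Phi\Phi^\intercal ds$. Given the past at a stopping time $\tau\le L$, the vector $\xi$ has mean $y_\tau$ and covariance $I-\Sigma_\tau$. Therefore
$$\mathbb E\bar Y_\tau=\mathbb E\,c(\tau,y_\tau),\qquad c(t,y)=\mu(t)+y^\intercal M_ty-\operatorname{Tr}(M_t\Sigma_t). \tag{6}$$

Let $\hat J$ be the infimum of $\bar r$ over stopping times $\tau\le L$, and define
$$U(t,y)=\inf_{t\le\tau\le L}\mathbb E\big[c(\tau,y_\tau)-\hat J(\tau-t)\mid y_t=y\big].$$
This is the value function associated with the free boundary problem
$$\min\Big\{\partial_tU+\tfrac12\operatorname{Tr}(\Phi\Phi^\intercal\nabla^2U)-\hat J,\ \ c-U\Big\}=0,\qquad U(L,\cdot)=c(L,\cdot).$$
We use only the probabilistic definition of $U$. The reduced trigger is
$$\hat\tau=\inf\{t\ge0:\ U(t,y_t)=c(t,y_t)\}. \tag{7}$$

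**Theorem 1.** *There are universal constants $c_0,C_0>0$ with the following property. For every system (1), every $\rho>0$ and every $\varepsilon\in(0,1/2]$, the construction with $\delta=c_0\varepsilon$ gives*
$$k\le C_0\,\varepsilon^{-2}\log(1/\varepsilon),$$
*and the scheme (7) satisfies $J_\eta+\rho f\le(1+\varepsilon)J^*$.*

*Proof.* Since $\mathbb E\tau\le L$, the definition of $\hat J$ and (6) give $U(0,0)=-\rho$. The process $y$ is continuous, and its increments are independent of the past of $w$. The function $c$ is continuous with quadratic growth in $y$. By finite-horizon optimal stopping theory [13, Ch. I], the first contact time (7) is therefore optimal among all stopping times of $w$ bounded by $L$. As $c(0,0)=0$, it follows that $\mathbb E\hat\tau>0$ and $\bar r(\hat\tau)=\hat J$.

Applying Lemma 3 in both directions gives
$$r(\hat\tau)\le(1+5\delta)\hat J+6\delta\bar J,\qquad (1-5\delta)\hat J\le J^*(L)+6\delta\bar J.$$
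Lemmas 1 and 2 now yield $r(\hat\tau)\le(1+O(\delta))J^*$ with a universal constant. Lemma 2 also gives the bound on $k$. ∎

**Remark 1.** If no eigenvalue passes the test in step 3, then $k=0$ and $\hat\tau$ is deterministic. The construction then certifies that periodic sampling is within a factor $1+\varepsilon$ of optimal.

### C. A Lower Bound

The rule (7) uses only the current values of $t$ and $y_t$. The exponent in Theorem 1 cannot be improved by choosing other weights, or by remembering the path of $y$.

**Theorem 2.** *There is a universal constant $c_1>0$ such that, for every $k\ge1$, there exist a stable system (1) and a price $\rho$ for which every scheme with $k$ channels has*
$$J_\eta+\rho f\ge\Big(1+\frac{c_1}{\sqrt k}\Big)J^*.$$

*Proof.* See the appendix. ∎

**Remark 2.** Every stable system (1) arises from an LQG problem. In the notation of [6], take $B_w=B$, $C_z=-C$, $B_u=0$, $C_y=0$, and identity matrices for $D_{zu}$ and $D_{yw}$.

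### D. A Deterministic Design Method

The construction also has a finite version. We work in exact real arithmetic. Matrix exponentials, symmetric eigendecompositions, elementary functions, the normal distribution function and scalar root finding are treated as primitives. We make no claim about bit complexity.

**Theorem 3.** *Given (1), $\rho>0$ and $\varepsilon\in(0,1/2]$, a deterministic algorithm finds a scheme with cost at most $(1+\varepsilon)J^*$. It has two stages:*

1. *$\varepsilon^{-O(1)}$ scalar searches and matrix operations, on matrices of dimension at most $n\,\varepsilon^{-O(1)}$;*
2. *$\exp\big(O(\varepsilon^{-2}\log^2(1/\varepsilon))\big)$ scalar operations.*

*All implied constants are universal. The scheme is a lookup table indexed by a clock and $O(\varepsilon^{-2}\log(1/\varepsilon))$ integer counters.*

*Proof.* See the appendix. ∎

With cubic-cost matrix operations, the dependence on the plant order is thus $O(n^3)$ at any fixed accuracy.

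## IV. THE INTEGRATOR CASE

For $A=0$ there is a reduced trigger with an explicit formula and a small constant. Assume $Q,R\succ0$, and choose coordinates in which $Q=I$ and $R=\operatorname{diag}(r_j)$ with $r_1\ge\dots\ge r_n$. Let
$$a_j(s)=\tfrac14\big(\sqrt{s^2+16r_j}-s\big),\qquad\text{so that}\qquad a_j^2+\tfrac12sa_j=r_j.$$
Let $s_k>0$ solve
$$s=\sum_{j\le k}a_j(s)+\frac2s\sum_{j>k}r_j. \tag{8}$$
The root is unique because the right-hand side decreases in $s$. The closed-form solution of [5], in the form given by [6, Thms. 3 and 4], states that $J^*=s_n\sqrt\rho$. We replace its last $n-k$ coordinates by a clock.

**Theorem 4.** *Let $1\le k<n$, $p_j=a_j(s_k)/r_j$ and $\alpha=2\sum_{j>k}r_j/s_k$. The scheme that samples when*
$$Z_t:=\sum_{j\le k}p_jx_j(t)^2+\alpha t$$
*reaches $2\sqrt\rho$ has cost*
$$s_k\sqrt\rho\le\Big(1+\frac1{2k}\Big)J^*.$$

*Proof.* The sampling time $\tau$ is bounded and independent of the last $n-k$ coordinates. By Itô's formula, $Z$ has drift $s_k$, and $Z^2$ has drift
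$$2s_kZ+4\sum_{j\le k}p_j^2r_jx_j^2=4\Big(\sum_{j\le k}x_j^2+t\sum_{j>k}r_j\Big).$$
Optional stopping gives $\mathbb E\tau=2\sqrt\rho/s_k$ and $\mathbb EY_\tau=\rho$. Hence $r(\tau)=s_k\sqrt\rho$.

Now write $a_j=a_j(s_n)$, so that $\sum_ja_j=s_n$. At $s=s_n$, the right-hand side of (8) equals $s_n+2\sum_{j>k}a_j^2/s_n$. By monotonicity, $s_k$ lies between $s_n$ and this number. Finally,
$$\sum_{j>k}a_j^2\le a_k(s_n-ka_k)\le \frac{s_n^2}{4k}.\qquad∎$$

Five monitored directions and a clock are therefore within 10% of optimal for such an integrator system of any order.

## V. CONCLUSION AND FUTURE WORK

For the controller structure of [3], [4], the dimension needed for near-optimal event-based sampling is bounded in terms of the accuracy alone. The worst-case number of channels is $\varepsilon^{-2}$ up to a logarithmic factor, and suitable channels can be found before any stopping problem is solved.

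The universal constants in our proofs are large, so Theorem 3 should be read as a complexity result and not as a practical algorithm. We have not closed the logarithmic gap between Theorems 1 and 2. It would also be useful to know which plants, besides integrators, have a loss of order $1/k$. The question in [6] of whether the exact trigger bound is always star-shaped is not settled here.

## APPENDIX

### Proof of Lemma 1

Fix $T>H$, let $J=J^*(T)$, and put
$$u(x)=\sup_{\tau\le T}\mathbb E_x[J\tau-Y_\tau],\qquad S=\sup_xu(x)\le JT.$$
Then $u(0)=\rho$. We first show that $S\le2\rho$, using the rotation of two independent Gaussian copies familiar from Fernique's theorem [14].

Fix $x$ and $\tau\le T$. Put $p(t)=\mathbb P(\tau>t)$ and $a(t)=\mathbb E_x[(J-|\eta_t|^2)1_{\tau>t}]$. The Markov property gives
$$\int_t^Ta(s)\,ds\le S\,p(t). \tag{9}$$
Let $(w',\eta',\tau')$ be an independent copy. The process $(\eta-\eta')/\sqrt2$ is the output of (1) from the zero state, driven by $(w-w')/\sqrt2$. Conditionally on the independent process $(w+w')/\sqrt2$, the time $\tau\wedge\tau'$ is a stopping time of this driving noise. Hence
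$$\begin{aligned}\rho&\ge\int_0^T\Big(p(t)a(t)+\big|\mathbb E_x[\eta_t1_{\tau>t}]\big|^2\Big)dt\\&\ge\int_0^Ta\,dt-\mathbb E\int_{\tau'}^Ta\,dt\ \ge\ \int_0^Ta\,dt-S\,\mathbb P(\tau>\tau').\end{aligned}$$
Since $\mathbb P(\tau>\tau')\le1/2$, taking suprema gives $S\le2\rho$.

For $x=0$, inequality (9) and $p(H)\le\mathbb E[\tau\wedge H]/H$ give
$$\mathbb E[J\tau-Y_\tau]\le\mathbb E\big[(J+2\rho/H)(\tau\wedge H)-Y_{\tau\wedge H}\big].$$
The left-hand side has supremum $\rho$. By (3), $J^*(H)\le J^*(T)+2\rho/H$. Letting $T\to\infty$ proves the first claim.

Clearly $J^*\le r(h)=\bar J$. For the reverse bound, $\det(I+sG_t)\ge1+s\mu(t)$ and (5) with $s=1/v$ give
$$\mathbb P(Y_t\le v)\le2\sqrt{v/\mu(t)}. \tag{10}$$
Suppose that $J^*<\rho/H_1$ with $H_1=3000h$, and put $J=3\rho/H_1$. By the first claim, some $\tau\le H_1$ has $\mathbb E[J\tau-Y_\tau]\ge\rho$. Pathwise,
$$J\tau-Y_\tau\le\rho/2+3\rho\,1\{Y_{500h}\le3\rho\}.$$
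Convexity gives $\mu(500h)\ge500\rho$. By (10), the mean of the right-hand side is at most $(1/2+6\sqrt{3/500})\rho<\rho$, a contradiction. Thus $J^*\ge\bar J/6000$. ∎

### Proof of Lemma 2

By the Feynman–Kac formula,
$$\mathbb E_xe^{-sY_T/2}=\exp\big(-\tfrac12x^\intercal P(T)x-\tfrac12\Lambda(s,T)\big),$$
where
$$\dot P=A^\intercal P+PA-PRP+sQ,\qquad P(0)=0,\qquad\partial_T\Lambda=\operatorname{Tr}(RP).$$
The expectation is nonincreasing in $T$ for every $x$. Letting $|x|\to\infty$ shows that $P$ is nondecreasing. Hence $\Lambda(s,\cdot)$ is convex, and it vanishes at zero.

*Number of channels.* The function $v\mapsto2\log(1+v)-\log(1+2v)$ is nonnegative and increasing for $v\ge0$, and equals $\log(4/3)$ at $v=1$. Let $k_T$ be the number of eigenfunctions kept at horizon $T$, and let $s=1/(\kappa\bar JT)$. Convexity gives $\Lambda(2s,T)\ge2\Lambda(2s,T/2)=2D(T/2)$. Therefore
$$k_T\log\tfrac43\le2\Lambda(s,T)-\Lambda(2s,T)\le2D(T)-2D(T/2).$$
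The sum over $\mathcal T$ telescopes, so $k\le2D(L)/\log(4/3)\le28/\kappa$.

*Loss from the deadline.* Lemma 1 gives $J^*(H)\le J^*+2\delta\bar J<2\bar J$, which settles the case $L=H$.

Otherwise put $d=\kappa L$ and $s=1/(\bar Jd)$, so that $\Lambda(s,L)=4/\kappa$. Let $\Delta_i=Y_{L+id}-Y_L$. For positive semidefinite trace-class operators, $\det(I+X+X')\le\det(I+X)\det(I+X')$. Together with convexity, this gives
$$-2\log\mathbb Ee^{-s\Delta_i/2}\ge\Lambda(s,L+id)-\Lambda(s,L)\ge\frac{id}{L}\Lambda(s,L)=4i.$$
Thus $\mathbb E\exp\big(\tfrac s2(2\bar Jid-\Delta_i)\big)\le e^{-i}$ for all $i\ge0$. Define
$$W=\sup_{t\ge L}\big(2\bar J(t-L)-(Y_t-Y_L)\big)\le2\bar Jd+\sup_{i\ge0}(2\bar Jid-\Delta_i).$$
Jensen's inequality and $L\le H$ yield
$$\mathbb EW\le2\bar Jd\Big(1+\log\sum_{i\ge0}e^{-i}\Big)\le3\kappa\bar JL\le\delta\rho.$$
If $\tau\le H$ has $J=r(\tau)\le2\bar J$, then
$$\mathbb E[J(\tau\wedge L)-Y_{\tau\wedge L}]\ge\rho-\mathbb EW\ge(1-\delta)\rho.$$
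By (3), $J^*(L)\le J^*(H)/(1-\delta)$. ∎

### Proof of Lemma 3

Write $\eta=z+e$ with $z=\mathbb E[\eta\mid\xi]$. The process $e$ is centered Gaussian and independent of $\xi$. Fix $T\in\mathcal T$, and put $b=\bar JT$ and $\lambda=\kappa b$.

Let $\Pi$ be the orthogonal projection onto the complement of the $\varphi_i$. The covariance operator of $e$ on $[0,T]$ has norm $\|\Pi G_T\Pi\|$, which is at most $\lambda$ by step 3. This is the only property of the channels that we use.

Condition on $\xi$ and let $t\le T$. Diagonalize the covariance of $e$ on $[0,t]$, with eigenvalues $\lambda_i\le\lambda$, and let $z_i$ be the coordinates of $z$. Then $\bar Y_t=\sum_i(\lambda_i+z_i^2)$. For $|\theta|\le1/(4\lambda)$,
$$\begin{aligned}\log\mathbb E\big[e^{\theta(Y_t-\bar Y_t)}\mid\xi\big]&=\sum_i\Big(-\tfrac12\log(1-2\theta\lambda_i)-\theta\lambda_i+\frac{2\theta^2\lambda_iz_i^2}{1-2\theta\lambda_i}\Big)\\&\le4\theta^2\lambda\bar Y_t.\end{aligned} \tag{11}$$

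The function $\bar Y$ is continuous and nondecreasing. Choose $0=v_0<\dots<v_N=T$, depending only on $\xi$, such that $\bar Y$ increases by $\delta b$ on each subinterval except the last, where it increases by at most $\delta b$. Put
$$Z_T=\sum_{i=1}^N\big(|Y_{v_i}-\bar Y_{v_i}|-\delta\bar Y_{v_i}-\delta b\big)^+.$$
Let $\ell=2\log(1/\delta)$ and $\theta=\delta/(8\lambda)=\ell/(\delta b)$. Apply (11) with both signs, together with $v^+\le e^{\theta v}/\theta$ and $\bar Y_{v_i}\ge(i-1)\delta b$. This gives
$$\mathbb E[Z_T\mid\xi]\le\frac2\theta e^{-\ell}\sum_{i\ge0}e^{-i\delta\ell/2}\le be^{-\ell}\Big(\frac{2\delta}\ell+\frac4{\ell^2}\Big)\le\delta^2b.$$
Both $Y$ and $\bar Y$ are nondecreasing. Comparison with the adjacent points $v_i$ therefore shows that
$$|Y_t-\bar Y_t|\le\delta\bar Y_t+3\delta b+Z_T\qquad\text{for all }t\le T.$$

For each $t\le L$, use the smallest $T\in\mathcal T$ with $T\ge t$. It satisfies $\bar JT\le2\bar Jt+\rho$. Also $\sum_T\mathbb EZ_T\le2\delta^2\bar JL\le2\delta\rho$. Hence
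$$\mathbb E|Y_\tau-\bar Y_\tau|\le\delta\,\mathbb E\bar Y_\tau+6\delta\bar J\,\mathbb E\tau+5\delta\rho.$$
Dividing by $\mathbb E\tau$ completes the proof. ∎

### Proof of Theorem 2

We first consider $m$ independent channels with impulse response $g_0=1_{[0,1]}$, so that $\eta_t=w_t-w_{(t-1)^+}$. Take $\rho=m/2$. Then $\rho+\mu(t)\ge mt$, with equality for $t\ge1$.

*Full information.* Let $\mathcal F_t$ be the filtration of $w$, and put
$$X=\mathbb E[Y_2-Y_1\mid\mathcal F_1]-m=\sum_{j=1}^m\Big(\int_0^1(w_j(1)-w_j(s))^2ds-\tfrac12\Big).$$
The summands are independent, identically distributed and centered, with positive finite variance. The central limit theorem gives $\mathbb EX^-\ge2c\sqrt m$ for all $m$, with a universal $c>0$. Let $\tau=2$ if $X<0$, and $\tau=1$ otherwise. Then $\rho+\mathbb EY_\tau=m\,\mathbb E\tau-\mathbb EX^-$, so
$$r(\tau)\le m-c\sqrt m. \tag{12}$$

*$k$ channels.* Let $\tau$ be a bounded stopping time of (4), and let $\pi_s$ be the orthogonal projection onto the row space of $\Phi(s)$. Put
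$$\hat\eta_t=\int_{(t-1)^+}^t\pi_s\,dw_s,\qquad X_t=|\hat\eta_t|^2-\mathbb E|\hat\eta_t|^2.$$
The process $\eta-\hat\eta$ is independent of $(\hat\eta,\tau)$. Hence
$$\mathbb EY_\tau=\mathbb E\mu(\tau)+\int_0^\infty\mathbb E[X_t1_{\tau>t}]\,dt.$$
The covariance of $\hat\eta_t$ has norm at most one and trace at most $k$, so $\mathbb E|X_t|\le\sqrt{2k}$. Moreover, $X_t$ is independent of $\mathcal F_{(t-1)^+}$. Consequently,
$$\mathbb E[X_t1_{\tau>t}]\ge-\sqrt{2k}\,\mathbb P(\tau>t-1),$$
and $\rho+\mathbb EY_\tau\ge m\,\mathbb E\tau-\sqrt{2k}\,(\mathbb E\tau+1)$. If $\mathbb E\tau\le1/2$, then directly $r(\tau)\ge m$. In all cases,
$$r(\tau)\ge m-3\sqrt{2k}. \tag{13}$$
Choose $m=C_1k$, with a universal integer $C_1$ so large that (12) and (13) differ by at least $3\sqrt k$.

*Finite-dimensional realization.* For any $g\in L^2$ and bounded stopping time $\tau$, the Itô isometry applied to the stopped noise gives
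$$\mathbb E\int_0^\tau\Big|\int_0^tg(t-s)\,dw_s\Big|^2dt\le m\|g\|_2^2\,\mathbb E\tau.$$
Replacing $g_0$ by $g$ with $\|g-g_0\|_2=d$ thus changes $r(\tau)$ by at most $m(2d+d^2)$, uniformly in $\tau$. Finite sums of Laguerre functions are dense in $L^2$ and are impulse responses of stable finite-dimensional systems. Choose one for which the change is at most $\sqrt k$.

For the resulting system, $J^*\le m$, while every bounded stopping time of (4) has $r(\tau)\ge J^*+\sqrt k$. The argument for (2) extends this bound to all $k$-channel schemes. The theorem follows with $c_1=1/C_1$. ∎

### Proof of Theorem 3

Take $\delta$ to be a small universal multiple of $\varepsilon$. The numbers $h$ and $L$ are found by scalar searches. The function $\mu$ is evaluated by a block matrix exponential [15], and $\Lambda$ by the exponential of the Hamiltonian matrix of the Riccati equation above.

*Time grid.* Put $b=2\rho/\delta$, $\gamma=\delta^2/6$ and $N=\lceil48\gamma^{-8}\rceil$. Let $L'$ be the largest $t\le L$ with $\mu(t)\le4b/\gamma^3$. Divide $[0,L']$ into $N$ intervals with equal increments of $\mu$.

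By Lemma 2 there is $\tau\le L$ with $J=r(\tau)\le J^*(L)+\delta\bar J\le2\bar J$. Then $\mathbb EY_\tau\le JL\le b$. If $L'<L$, then (10) and Markov's inequality give
$$\mathbb P(\tau>L')\le\mathbb P(Y_{L'}\le b/\gamma)+\mathbb P(Y_\tau>b/\gamma)\le2\gamma.$$
Truncation at $L'$ therefore reduces $\mathbb E[J\tau-Y_\tau]$ by at most $2\gamma b$.

The cost $\Delta_i$ of a grid interval is a nonnegative Gaussian quadratic form, so $\mathbb E\Delta_i^2\le3(\mathbb E\Delta_i)^2$. Rounding the stopping time up to the grid loses at most
$$\mathbb E\max_i\Delta_i\le\sqrt{3/N}\,\mu(L')\le\gamma b.$$
The total loss is at most $3\gamma b=\delta\rho$. By backward induction, the maximum of $\mathbb E[J\sigma-Y_\sigma]$ over grid stopping times is attained by a rule that uses only the states at grid times. By (3), this rule has $r(\sigma)\le(1+O(\delta))J^*$.

*Channels.* Let $\nu=(\nu_1,\dots,\nu_N)$ be the normalized innovations of the sampled state sequence. This is a standard Gaussian vector of dimension at most $nN$. For $t\le L'$,
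$$\mathbb E[Y_t\mid\nu]=\nu^\intercal G_t'\nu+\big(\mu(t)-\operatorname{Tr}G_t'\big), \tag{14}$$
where the matrix $G'_t$ is the compression of $G_t$ to the subspace defining $\nu$. It is computable from block matrix exponentials [15]. For stopping times of $\nu$, we may replace $Y$ by (14) without changing $r$.

Carry out steps 3 and 4 with $G'_{T\wedge L'}$ in place of $G_T$. By the min–max principle, no more eigenvectors are kept than before. The proof of Lemma 3 applies to the Gaussian process $\mathbb E[\eta_t\mid\nu]1_{t\le L'}$. Adding the nonnegative deterministic term in (14) to both costs preserves its conclusion.

We obtain (6) on the grid, with $y$ a Gaussian random walk in $\mathbb R^k$ whose terminal covariance is $I$. Also,
$$\|M_t\|\le\mu(L')=O(\rho\delta^{-7}).$$

*Quantization.* Write each increment of $y$ as $B_i\zeta_i$. Here $\|B_i\|\le1$, and $\zeta_i$ is a standard Gaussian vector of dimension at most $k$, determined by $\nu_i$. Clip and round each coordinate of $\zeta_i$, multiply by $B_i$, and round the result to a fixed cubic lattice. Let $\hat y$ be the sum of these rounded increments.

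With a number of levels and an inverse lattice spacing polynomial in $Nk/\beta$, the $L^2$ errors of the increments sum to at most $\beta$. The Cauchy–Schwarz and Doob inequalities give
$$\mathbb E\max_t|c(t,\hat y_t)-c(t,y_t)|\le\mu(L')\,\beta\,(4\sqrt k+\beta)\le\delta\rho$$
for a suitable $\beta=\delta^{O(1)}$. Replacing $y$ by $\hat y$ thus changes every ratio $\bar r$ by a factor between $1-\delta$ and $1+\delta$.

*The table.* The walk $\hat y$ has $\delta^{-O(k)}$ states, and its increments are independent of the past of $\nu$. For given $J$, backward induction therefore minimizes $\mathbb E[c(\sigma,\hat y_\sigma)-J\sigma]$ over all stopping times of $\nu$ in $\delta^{-O(k)}$ operations.

Take the smallest positive multiple $J$ of $\delta\bar J$ for which this minimum is at most $-\rho$. This requires $O(1/\delta)$ trials. The resulting table is within $\delta\bar J$ of the optimal quantized ratio. By the preceding estimates and Lemma 1, its true cost is at most $(1+O(\delta))J^*$. Finally, $\delta^{-O(k)}=\exp(O(\delta^{-2}\log^2(1/\delta)))$. ∎
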